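\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem*{defi}{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\esp}{\mathbb E}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\dif}{{\rm d}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cqfd}{\hfill $\Box$}

\begin{document}

\title{Nonnegative filters for which the empirical invariance\\ principle holds for all bounded innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine the infinite nonnegative filters $(a_i)_{i\in\Z}$ such that the linear process
$X_k=\sum_i a_i\xi_{k-i}$ satisfies the empirical process invariance principle for every bounded law of the
i.i.d.\ innovations or, equivalently, for every law with moments of all orders. The answer is an explicit integral test.
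It does not depend on the order of the coefficients, and it can fail for coefficients which decay arbitrarily fast.
The main step is a moment bound for the supremum of the empirical process under the condition
$\sum_i\omega(|a_i|)<\infty$, where $\omega$ is the modulus of continuity of the marginal distribution function, which may be singular.
This condition is also necessary when the coefficients and the characteristic function of the innovations are nonnegative.

\medskip

\noindent Keywords: Linear processes; Empirical distribution; Invariance principle; Moment inequalities; Concentration functions.

\medskip

\noindent AMS classification: 60F17; 60G10; 60E15; 62G30.
\end{abstract}

\section{Introduction}\label{s1}

Limit theorems for the empirical process of dependent data usually require both a rate of mixing and some regularity of the marginal law.
This paper asks what is needed in the case of a linear process
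\begin{equation}\label{lin}
X_k=\sum_{i\in\Z}a_i\xi_{k-i},
\end{equation}
where the innovations $\xi_x$ are i.i.d. Let $F$ be the distribution function of $X_0$, let
$\omega(\delta)=\sup_tP(t\le X_0\le t+\delta)$, and let
$$
Y_n(t)=\frac1{\sqrt n}\sum_{k=1}^n\{\ind_{(-\infty,t]}(X_k)-F(t)\}.
$$
By the invariance principle we mean the convergence in distribution of $Y_n$, in the Skorohod space $D[-\infty,\infty]$, to a centred Gaussian process with continuous paths.

Causal linear processes with bounded innovations and $|a_i|\le C\rho^i$, $\rho<1$, are among the examples of Durieu \cite{Dur08}.
His fourth moment inequality for Lipschitz functions holds whatever the law of these innovations, and involves the Lipschitz norm only through a logarithm.
Dehling, Durieu and Voln\'y \cite[Corollary 4.2]{DDV09} deduce the invariance principle when
$\omega(\delta)=O(|\log\delta|^{-\gamma})$ for some $\gamma>2$, and Dehling and Durieu \cite{DD11} reach $\gamma>1$.
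Slower decay of the coefficients is allowed when $F$ is H\"older continuous (Berkes, H\"ormann and Schauer \cite{BHS09}, Durieu and Tusche \cite{DT14})
or when the innovations have a smooth law (Doukhan and Surgailis \cite{DS98}, Wu \cite{Wu04}).
The dependence coefficients of Dedecker and Prieur \cite{DP07} and Dedecker \cite{Ded10} let one trade the regularity of $F$ against the decay of the coefficients with the lag.
All these conditions are sufficient ones. Moreover, for discrete innovations the marginal law is an infinite convolution whose regularity is hard to know.
So it is natural to ask for which filters $(a_i)$ the invariance principle, like Durieu's inequality, holds whatever the law of the innovations.

We answer this question for nonnegative filters and innovations with moments of all orders.
The lags at which the coefficients are placed turn out to be irrelevant, and no upper bound on the coefficients is sufficient.
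What matters is how many coefficients are of about the same size.
To our knowledge, neither this criterion nor the sufficient condition $\sum_i\omega(|a_i|)<\infty$ on which it rests has appeared before.
Since the condition ignores the order of time, the proof does not use martingales in time.
We integrate the innovations out successively, as in Ho and Hsing \cite{HH96}, but by decreasing size of their coefficients,
and we bound the resulting terms by Chatterjee's method of exchangeable pairs \cite{Cha07}.

The results are stated in Section \ref{s2}. Section \ref{s3} contains the proof of the moment bound and of the invariance principle.
Section \ref{s4} deals with the converse and with the integral test. Examples are worked out in Section \ref{s5}.

\section{Invariance principle for linear processes}\label{s2}

A \emph{filter} is a square summable real sequence $(a_i)_{i\in\Z}$ with infinitely many nonzero terms.
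An \emph{innovation law} is a centred nondegenerate law on $\R$ with moments of all orders.
For such data $F$ is continuous (see Lemma \ref{conc}(d)). Zero coefficients are omitted from all the series below.
A special role is played by the laws
$$
\nu_\kappa=\frac\kappa2\,\delta_{-1}+(1-\kappa)\,\delta_0+\frac\kappa2\,\delta_1,\qquad 0<\kappa\le\frac14 .
$$

\begin{defi}
A filter is universal if the process (\ref{lin}) satisfies the invariance principle for every innovation law.
\end{defi}

\begin{thm}\label{thm1}
Let $(a_i)$ be a filter and $\Psi(u)=\sum_j(1-\cos a_ju)$. If
\begin{equation}\label{test}
\sum_i|a_i|\int_0^{1/|a_i|}e^{-c\Psi(u)}\,\dif u<\infty\qquad\mbox{for every }c>0,
\end{equation}
then the filter is universal. If $a_i\ge0$ for all $i$, the following are equivalent:
\begin{enumerate}
\item[(i)] the filter is universal;
\item[(ii)] the sequence $(Y_n(0))_{n\ge1}$ is tight for each of the laws $\nu_\kappa$;
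\item[(iii)] condition (\ref{test}) holds.
\end{enumerate}
\end{thm}

In particular, a nonnegative filter is universal as soon as the invariance principle holds for all bounded innovation laws.
It then remains universal after any permutation of its coefficients and any change of their signs.

\medskip

Theorem \ref{thm1} is derived from two results on a fixed innovation law. The first one allows vector valued innovations.
Let $(\xi_x)_{x\in\Z}$ be i.i.d.\ in a measurable space and let
\begin{equation}\label{add}
X_k=\sum_{i\in\Z}f_i(\xi_{k-i}),\qquad \esp f_i(\xi_0)=0,\qquad \alpha_i=\|f_i(\xi_0)\|_2,
\end{equation}
where the $f_i$ are real measurable functions and $(\alpha_i)$ is a filter. We assume that for each $q\ge2$ there is $\Lambda_q<\infty$ such that
\begin{equation}\label{mom}
\|f_i(\xi_0)\|_q\le\Lambda_q\alpha_i\qquad\mbox{for all }i.
\end{equation}
This is true for (\ref{lin}) with any innovation law.

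\begin{thm}\label{thm2}
Suppose that the process (\ref{add}) satisfies (\ref{mom}) and
\begin{equation}\label{cond}
\sum_i\omega(\alpha_i)<\infty.
\end{equation}
Then for every $p\ge1$ there is a constant $K_p$ such that for all $n$,
\begin{equation}\label{max}
\esp\left[\sup_{t\in\R}\Big|\sum_{k=1}^n\{\ind_{(-\infty,t]}(X_k)-F(t)\}\Big|^p\right]\le K_p\,n^{p/2},
\end{equation}
and the invariance principle holds.
\end{thm}

For the process (\ref{lin}), condition (\ref{cond}) is equivalent to $\sum_i\omega(|a_i|)<\infty$, because $\omega$ is subadditive.
The second result is a converse.

\begin{thm}\label{thm3}
Consider the process (\ref{lin}) with a nonnegative filter and a fixed innovation law. Let $a_1^*\ge a_2^*\ge\dots$ be the decreasing rearrangement of the filter.
\begin{enumerate}
\item[(a)] If $(\sup_t|Y_n(t)|)_{n\ge1}$ is tight, then $\sup_j j\,\omega(a_j^*)<\infty$.
\item[(b)] If the characteristic function of $\xi_0$ is nonnegative and $(Y_n(0))_{n\ge1}$ is tight, then $\sum_i\omega(a_i)<\infty$.
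For such innovations, this condition is therefore equivalent to the invariance principle.
\end{enumerate}
\end{thm}

We do not claim that (\ref{test}) is necessary for a given filter with coefficients of both signs, and we do not treat innovations with heavy tails.

\section{Proof of Theorem \ref{thm2}}\label{s3}

In this section $C$ is a constant which may depend on the $\Lambda_q$, on the sum in (\ref{cond}), and on the parameters $p,q,\theta,\tau$ introduced below, but on nothing else.
After a change of scale, $\max_i\alpha_i=1$. We take $f_i=0$ when $\alpha_i=0$.

\subsection{Concentration functions}

Let $Q(Z,\delta)=\sup_tP(t\le Z\le t+\delta)$, so that $\omega=Q(X_0,\cdot)$.
This function is subadditive in $\delta$, satisfies $Q(Z,\lambda\delta)\le(1+\lambda)Q(Z,\delta)$, and does not increase when an independent variable is added to $Z$.
In particular $\omega(\delta)\min(1,\alpha/\delta)\le2\omega(\alpha)$, and (\ref{cond}) gives
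\begin{equation}\label{count}
\sum_i\min(1,\alpha_i/\delta)\le\frac C{\omega(\delta)},\qquad\delta>0.
\end{equation}
Also $\omega(0+)=0$, so $\omega$ is continuous and takes every value in $(0,1)$.

We group the indices according to the size of $\alpha_i$. For $m\ge0$, put
$$
\eps_m=2^{-m},\qquad\omega_m=\omega(\eps_m),\qquad A_m=\{i:\eps_m/2<\alpha_i\le\eps_m\},\qquad J_m=\bigcup_{l<m}A_l,
$$
and $\M=\{m:A_m\ne\emptyset\}$. It is convenient to regularize the cardinalities $|A_m|$. With $\gamma=1/50$, let
$$
N_m=\sup_{l\ge m}2^{-(1+\gamma)(l-m)}|A_l|,\qquad s_m=\eps_m\sqrt{N_m}.
$$
Since $\omega_m\le2^{l-m}\omega_l$, we have $N_m\omega_m\le\sum_{l\ge m}2^{-\gamma(l-m)}|A_l|\omega_l$. Hence
\begin{equation}\label{sumN}
\sum_mN_m\omega_m\le C,
\end{equation}
and in particular $|A_m|\le N_m\le C/\omega_m$. For $l\ge m$,
\begin{equation}\label{tails}
\sum_{i\in A_l}\alpha_i\le N_m\eps_m2^{\gamma(l-m)},\qquad\sum_{i\in A_l}\alpha_i^2\le s_m^22^{-(1-\gamma)(l-m)}.
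\end{equation}
For $J\subset\Z$ write $X^J=\sum_{i\in J}f_i(\xi_{-i})$. By (\ref{tails}), $\|X^{J_m^c}\|_2\le2s_m$.

\begin{lem}\label{conc}
\begin{enumerate}
\item[(a)] If $\sigma=\|X^J\|_2>0$ and $\alpha_i\le\delta$ for all $i\in J$, then for all $y$,
$$
P(y\le X^J\le y+\delta)\le C\,\frac\delta\sigma\Big(1+\frac{|y|}{\sigma+\delta}\Big)^{-2}.
$$
\item[(b)] If $\|X^{J^c}\|_2\le s$, then $Q(X^J,s)\le C\omega(s)$.
\item[(c)] If $m\in\M$ and $B\subset A_m$, then $Q(X^{J_m\cup B},\eps_m)\le C\omega_m^{1/2}(1+|B|)^{-1/2}$.
\item[(d)] There is $\rho<1$ such that $\omega_m\le C\rho^j$ when $m$ is the $j$-th element of $\M$. This does not require (\ref{cond}).
\end{enumerate}
\end{lem}

\begin{proof}
(a) By the nonuniform Berry--Esseen inequality (see \cite[Chapter 5]{Pet95}), the distribution function of $X^J/\sigma$ differs from the standard normal one at $x$ by at most
$$
C(1+|x|)^{-3}\sigma^{-3}\sum_{i\in J}\esp|f_i(\xi_0)|^3\le C(1+|x|)^{-3}\delta/\sigma .
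$$
For infinite $J$ one passes to the limit. The bound follows by taking a difference.

(b) Chebyshev's inequality and independence give $\omega(5s)\ge\frac34Q(X^J,s)$.

(c) By (b) and (\ref{sumN}), $Q(X^{J_m},s_m)\le C\omega(s_m)\le C\sqrt{N_m}\,\omega_m\le C\omega_m^{1/2}$.
As $\eps_m\le s_m$, this settles the case $B=\emptyset$. Otherwise $\eps_m|B|^{1/2}/2\le\|X^B\|_2\le s_m$, and by (a),
$$
P(y\le X^B\le y+\eps_m)\le C|B|^{-1/2}(1+|y|/s_m)^{-2}.
$$
We take $y=t-X^{J_m}$ and integrate, cutting the line into intervals of length $s_m$.

(d) Let $Z=f_i(\xi_0)/\alpha_i$. Then $\esp Z_+=\frac12\esp|Z|\ge\frac12\Lambda_4^{-2}$, while $\esp Z_+\le2c+P(c\le Z\le1/c)^{1/2}$ for $0<c<1$.
The same holds for $-Z$. So there is $c\in(0,1/2]$, independent of $i$, such that $Z$ lies in each of $[c,1/c]$ and $[-1/c,-c]$ with probability at least $c$.
Thus $Z$ can be realized as follows: with probability $2c$ it is a fair choice between two random values, one in each interval, and otherwise it has some residual law.

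Fix $L$ with $2^{1-L}\le c^2/4$. Take one index in each of the nonempty classes of ranks $j,j-L,j-2L,\dots$
This gives $\ell\ge j/L$ independent terms of $X_0$, whose standard deviations satisfy $\beta_1>\eps_m/2$ and $\beta_u\le c^2\beta_{u+1}/4$.
Realize them as above and condition on everything except the fair choices.
If two systems of choices differ, and $u$ is the largest place where they do, the two sums differ by at least
$2c\beta_u-\frac2c\sum_{v<u}\beta_v\ge c\beta_u>c\eps_m/2$.
An interval of length $c\eps_m/2$ therefore contains the sum for at most one system.
The number of fair choices is binomial with parameters $\ell$ and $2c$, so $\omega(c\eps_m/2)\le(1-c)^\ell$.
\end{proof}

\subsection{Moment inequalities}

Let $T$ be the shift, so that $X_k=X_0\circ T^k$. For a function $g$ of the innovations, let $S_n(g)=\sum_{k=1}^ng\circ T^k$.
We write $\Pi_Jg$ for the integral of $g$ with respect to the variables $\xi_{-i}$, $i\in J$.
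The $\Pi_J$ are contractions of $L^q$, and $\Pi_J\Pi_K=\Pi_{J\cup K}$.
Let $\xi'$ be an independent copy of $\xi$, and let $\Delta_ig$ be the change in $g$ when $\xi_{-i}$ is replaced by $\xi'_{-i}$, as in Wu \cite{Wu05}.
Note that $\|\Delta_i\Pi_Jg\|_q\le\|\Delta_ig\|_q$.

Integrating the variables one at a time, we obtain from the inequalities of Burkholder and Minkowski the standard bound
\begin{equation}\label{burk}
\|g-\Pi_Jg\|_q\le C\Big(\sum_{i\in J}\|\Delta_ig\|_q^2\Big)^{1/2},\qquad q\ge2.
\end{equation}
Suppose that, for all $k$ and $x$, replacing $\xi_x$ by $\xi'_x$ changes a variable $g_k$ by at most $c_{k-x}$ in $L^q$. Then (\ref{burk}) and Young's inequality give, for finitely many real weights $w_k$,
\begin{equation}\label{young}
\Big\|\sum_kw_k(g_k-\esp g_k)\Big\|_q\le C\Big(\sum_kw_k^2\Big)^{1/2}\sum_ic_i.
\end{equation}
The effect of one innovation on a partial sum is measured by
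$$
H_q(g)=\sup_j\|\Delta_jS_n(g)\|_q\le\sum_i\|\Delta_ig\|_q.
$$
The proof of the next lemma follows Chatterjee \cite{Cha07}.

\begin{lem}\label{stein}
Let $p\ge2$ be an even integer and $0<\theta\le1/2$. Let $|g|\le C$ and $\Pi_Bg=0$ for a finite set $B$.
Put $\bar g=|g|+\Pi_B|g|$ and $v=\|S_n(\bar g)/n\|_p$. Then
$$
\|S_n(g)\|_p^2\le Cn\,|B|^{1/2}H_{p/\theta}(g)\,v^{1-\theta}.
$$
\end{lem}

\begin{proof}
Let $S=S_n(g)$ and $g_k=g\circ T^k$. Denote by $S^{(k)}$ and $g_k'$ their values after the $\xi_{k-i}$, $i\in B$, have been replaced by their copies.
Let $\esp'$ be the integral in $\xi'$. We have $\esp'g_k'=0$, so by exchangeability
\begin{eqnarray*}
\esp S^p&=&\sum_k\esp\big[(g_k-g_k')S^{p-1}\big]=\frac12\sum_k\esp\big[(g_k-g_k')(S^{p-1}-(S^{(k)})^{p-1})\big]\\
&\le&(p-1)\,\esp\Big[S^{p-2}\sum_k\esp'\big(|g_k-g_k'|\,|S-S^{(k)}|\big)\Big].
\end{eqnarray*}
Call $\Sigma$ the last sum over $k$. H\"older's inequality gives $\|S\|_p^2\le(p-1)\|\Sigma\|_{p/2}$ and, as $g$ is bounded,
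$$
\Sigma\le C\,S_n(\bar g)^{1-\theta}\Big(\sum_k\esp'|S-S^{(k)}|^{1/\theta}\Big)^\theta.
$$
Hence $\|\Sigma\|_{p/2}\le C(nv)^{1-\theta}n^\theta\max_k\|S-S^{(k)}\|_{p/\theta}$. By (\ref{burk}), the maximum is at most $C|B|^{1/2}H_{p/\theta}(g)$.
\end{proof}

As in \cite{DDV09}, indicators are replaced by regular functions. Let $V_1,V_2$ be independent and uniform on $[0,1/2]$, and $\psi(z)=P(V_1+V_2\ge z)$.
Then $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[1,\infty)$, and $\psi$ and $\psi'$ are Lipschitz.
For any function $\varphi$ we write $\varphi_{t,\delta}(z)=\varphi((z-t)/\delta)$, and we set $\psi_{-\infty,\delta}=0$, $\psi_{+\infty,\delta}=1$. We have
\begin{equation}\label{refine}
\ind_{(-\infty,t]}\le\psi_{t,\delta}\le\ind_{(-\infty,t+\delta]},\qquad
\psi_{t,2\delta}=\tfrac14\psi_{t,\delta}+\tfrac12\psi_{t+\delta/2,\delta}+\tfrac14\psi_{t+\delta,\delta}.
\end{equation}
By (\ref{count}), $H_q(\psi_{t,\delta}(X_0))\le C/\omega(\delta)$. We need a better exponent.

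\begin{lem}\label{infl}
For all $J\subset\Z$, $t$, $\delta>0$ and $q\ge2$, $\ H_q(\Pi_J\psi_{t,\delta}(X_0))\le C\omega(\delta)^{-3/4}$.
\end{lem}

\begin{proof}
We may take $t$ finite. Let $\eta=\omega(\delta)$ and choose $\delta'\ge\delta$ with $\omega(\delta')=\eta^{1/4}$.
Let $\zeta$ be equal to $1$ on $[t-\delta',t+2\delta']$, to $0$ outside $[t-2\delta',t+3\delta']$, and affine in between. For all real $z$ and $d$,
\begin{equation}\label{point}
|\psi_{t,\delta}(z+d)-\psi_{t,\delta}(z)|\le C\min(1,|d|/\delta)\,\zeta(z)+\min(1,|d|/\delta').
\end{equation}
Fix $x$ and put $d_k=f_{k-x}(\xi_x)$. In $S=S_n(\Pi_J\psi_{t,\delta}(X_0))$, only the terms with $k-x\notin J$ depend on $\xi_x$. The sums below run over these $k$.
Replacing $X_k$ by $X_k-d_k$ in these terms gives a variable $S^\circ$ which does not depend on $\xi_x$, and it suffices to bound $\|S-S^\circ\|_q$. By (\ref{point}),
$$
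|S-S^\circ|\le C\sum_kw_k\zeta_k+\sum_k\min(1,|d_k|/\delta'),
$$
where $w_k=\min(1,|d_k|/\delta)$ and $\zeta_k$ is the integral of $\zeta(X_k-d_k)$ in the variables $\xi_{k-i}$, $i\in J$.
By (\ref{mom}) and (\ref{count}), the second sum has $L^q$ norm at most $C\eta^{-1/4}$, and $W=\sum_kw_k$ satisfies $\|W\|_q\le C/\eta$.

The $\zeta_k$ do not depend on $\xi_x$, and $\esp\zeta_k\le5\eta^{1/4}+\min(1,\alpha_{k-x}/\delta')$.
We condition on $\xi_x$ and apply (\ref{young}) with $c_i=C\min(1,\alpha_i/\delta')$. As $w_k^2\le w_k\le1$, the conditional $L^q$ norm of $\sum_kw_k\zeta_k$ is at most
$$
C\big(\eta^{1/4}W+\eta^{-1/4}+\eta^{-1/4}W^{1/2}\big).
$$
The $L^q$ norm of this quantity is at most $C\eta^{-3/4}$.
\end{proof}

\subsection{Decomposition of the empirical process}

Fix $n$, an even integer $p\ge80$ and $\tau\in(0,1)$. Say that a set $J$ has \emph{level} $m$ if $J_m\subset J\subsetneq J_{m+1}$, which forces $m\in\M$.
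The empty set has level $0$, and the level of $J_{m+1}$ is the first element of $\M$ after $m$. For $J$ of level $m$ and $\varphi$ bounded, put
$$
U_J(\varphi)=\frac{S_n\big(\Pi_J\varphi(X_0)-\esp\varphi(X_0)\big)}{\sqrt n},\qquad
R_J(\varphi)=\frac{S_n\big(\Pi_J\varphi(X_0)-\Pi_{J_{m+1}}\varphi(X_0)\big)}{\sqrt n}.
$$
By the reverse martingale theorem and the zero-one law, we have in $L^p$
\begin{equation}\label{tele}
U_J(\varphi)=R_J(\varphi)+\sum_{l\in\M,\ l>m}R_{J_l}(\varphi).
\end{equation}
Since $Y_n(t)=U_\emptyset(\ind_{(-\infty,t]})$, inequality (\ref{max}) will follow from a bound, uniform in $n$, on
$$
D=\sup_J\Big\|\sup_t|U_J(\ind_{(-\infty,t]})|\Big\|_p,
$$
where $J$ runs over the sets which have a level. Note that $D\le\sqrt n$ is finite.

We estimate $R_J$ separately at scales larger and smaller than $\eps_m$.
At large scales we use that $R_J$ is a convolution with the law of $X^J$. This avoids a logarithmic loss in the supremum over $t$.

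\begin{prop}\label{large}
If $J$ has level $m$, $\delta\ge\eps_m$ and $\omega(\delta)\ge\tau/\sqrt n$, then
$$
\Big\|\sup_t|R_J(\psi_{t,\delta})|\Big\|_p\le CN_m\omega_m.
$$
\end{prop}

\begin{proof}
Write $\eps,N,s$ for $\eps_m,N_m,s_m$. Let $A=J_{m+1}\setminus J$, $Z=X^{J^c}$ and $\sigma=\|Z\|_2$, so that $\eps/2\le\sigma\le2s$.
Let $\bar\delta$ be the number of the form $2^u\delta$, $u\in\Z$, which lies in $[2\sigma,4\sigma)$.
If $\delta\ge\bar\delta$, then by (\ref{refine}) it is enough to treat $\psi_{t,\bar\delta}$. If $\delta<\bar\delta$, then
$$
\psi_{t,\delta}=\psi_{t,\bar\delta}-\sum_{\lambda\in\{\delta,2\delta,\dots,\bar\delta/2\}}\chi_{t,\lambda},
$$
where $\chi(z)=\psi(z/2)-\psi(z)$ vanishes outside $[0,2]$. Define
$$
G(\varphi)=n^{-1/2}S_n\big(\varphi(Z)-\Pi_A\varphi(Z)\big).
$$
We claim that for all $y\in\R$,
\begin{equation}\label{claim}
\|G(\varphi_{y,\lambda})\|_p\le C\sqrt N\;\frac s\sigma\Big(\frac\lambda\sigma\Big)^{1/40}\Big(1+\frac{|y|}\sigma\Big)^{-2}
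\end{equation}
in the following two cases: $\varphi\in\{\psi,\psi'\}$ and $\lambda=\bar\delta$, or $\varphi\in\{\chi,\chi'\}$ and $\delta\le\lambda\le\bar\delta$.
In both cases $\eps\le\lambda\le4\sigma$.

\medskip

\textsl{First step: (\ref{claim}) implies the proposition.}
Let $\varphi$ be $\psi$ or $\chi$, and $b(y)=G(\varphi_{y,\lambda})$. Then $R_J(\varphi_{t,\lambda})=\int b(t-z)P(X^J\in\dif z)$. With $I_j=[j\sigma,(j+1)\sigma]$, this gives
$$
\sup_t|R_J(\varphi_{t,\lambda})|\le Q(X^J,\sigma)\sum_{j\in\Z}\sup_{I_j}|b|.
$$
By Lemma \ref{conc}(b), $Q(X^J,\sigma)\le C\omega(\sigma)\le C\omega_m\sigma/\eps$. The function $b$ is of class $C^1$, with $\lambda b'(y)=-G((\varphi')_{y,\lambda})$, and
$$
\sup_{I_j}|b|^p\le\frac1\sigma\int_{I_j}|b|^p+p\int_{I_j}|b|^{p-1}|b'|\le\frac C\lambda\int_{I_j}\big(|b|^p+|\lambda b'|^p\big).
$$
We take expectations, use (\ref{claim}) and sum the $L^p$ norms over $j$. As $s\sqrt N/\eps=N$, we get
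$$
\Big\|\sup_t|R_J(\varphi_{t,\lambda})|\Big\|_p\le CN\omega_m(\lambda/\sigma)^{1/40-1/p}.
$$
The sum over the dyadic values of $\lambda$ is at most $CN\omega_m$.

\medskip

\textsl{Second step: splitting $G$.}
Let $r=\lceil\lambda^2/\eps^2\rceil$. Choose strictly increasing sets $\emptyset=B_0\subset B_1\subset\dots\subset B_{u_0}=A$ with $|B_u|=\min(|A|,(2^u-1)r)$.
Since $|A|\le4\sigma^2/\eps^2$, we have $u_0\le C\log(8\sigma/\lambda)$.
Let $h=\varphi_{y,\lambda}(Z)$ and $h_l=\Pi_{J_{l+1}^c}h-\Pi_{J_l^c}h$. Then $\sum_{l\ge m}h_l=h-\esp h$ in $L^p$, and so
\begin{equation}\label{split}
h-\Pi_Ah=\sum_{l\ge m}\ \sum_{u<u_0}(\Pi_{B_u}-\Pi_{B_{u+1}})h_l.
\end{equation}
Fix a term $g=(\Pi_{B_u}-\Pi_{B_{u+1}})h_l$ and put $B=B_{u+1}\setminus B_u$. Then $\Pi_Bg=0$ and $|B|\le|B_u|+r$.

The derivative of $\varphi_{y,\lambda}$ is bounded by $C/\lambda$ and vanishes outside $[y,y+2\lambda]$.
By Lemma \ref{conc}(a), the Lipschitz constant of $z\mapsto\esp\varphi_{y,\lambda}(z+X^{B_u})$ is therefore at most
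$$
\frac C\lambda\,Q(X^{B_u},2\lambda)\le\frac C{\max(\lambda,\eps|B_u|^{1/2})}\le\frac C{\eps|B|^{1/2}}.
$$
Now $g$ is a signed sum of four terms $\Pi_K\Pi_{B_u}h$, and it depends only on the $\xi_{-i}$ with $i\in J_{l+1}\setminus J_m$. Thus, by (\ref{mom}) and (\ref{tails}),
\begin{equation}\label{H1}
|B|^{1/2}H_{2p}(g)\le\frac C\eps\sum_{i\in J_{l+1}\setminus J_m}\alpha_i\le CN2^{\gamma(l-m)}.
\end{equation}

\medskip

\textsl{Third step: three bounds on $v=\|S_n(\bar g)/n\|_p$.}
We have $v\le2\|g\|_p\le4\|h_l\|_p$ and $h_l=\Pi_{J_{l+1}^c}(h-\Pi_{A_l}h)$. So (\ref{burk}) and (\ref{tails}) give
\begin{equation}\label{v1}
v\le C\,\frac s\lambda\,2^{-(1-\gamma)(l-m)/2}.
\end{equation}
Next, $\|h_l\|_p\le2\|h-\varphi_{y,\lambda}(0)\|_p$, and $h=\varphi_{y,\lambda}(0)$ when $|Z|<|y|-8\sigma$.
As $\|Z\|_{24p}\le C\sigma$ by (\ref{burk}), Markov's inequality gives
\begin{equation}\label{v2}
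v\le C(1+|y|/\sigma)^{-24}.
\end{equation}
Finally,
\begin{equation}\label{v3}
v\le C(\lambda/\sigma)^{1/2}.
\end{equation}
This is obvious if $\lambda\ge\sigma$. Otherwise $\varphi\in\{\chi,\chi'\}$ and $\lambda\ge\delta$. Put $\lambda'=\sqrt{\lambda\sigma}$.
Then $|h|\le C\zeta(Z)$, where $\zeta:\R\to[0,1]$ is $1/\lambda'$-Lipschitz and vanishes outside an interval of length $4\lambda'$.
So $\bar g$ is bounded by a sum of eight terms $C\Pi_K\zeta(Z)$. For each of them, Lemma \ref{conc}(a) and (\ref{young}) give
$$
\|S_n(\Pi_K\zeta(Z))/n\|_p\le C\frac{\lambda'}\sigma+\frac C{\lambda'\sqrt n}\sum_{i\notin J}\alpha_i.
$$
Since $\alpha_i\le\lambda$ outside $J$, (\ref{count}) shows that $\sum_{i\notin J}\alpha_i\le C\lambda/\omega(\lambda)\le C\lambda\sqrt n$. This proves (\ref{v3}).

We take the geometric mean of (\ref{v1}), (\ref{v2}) and (\ref{v3}) with weights $\frac18$, $\frac38$ and $\frac12$.
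Lemma \ref{stein} with $\theta=1/2$ and (\ref{H1}) then yield
$$
\frac{\|S_n(g)\|_p}{\sqrt n}\le C\sqrt N\,2^{\left(\frac\gamma2-\frac{1-\gamma}{64}\right)(l-m)}
\Big(\frac s\sigma\Big)^{1/32}\Big(\frac\lambda\sigma\Big)^{1/32}\Big(1+\frac{|y|}\sigma\Big)^{-9/4}.
$$
Here $\frac\gamma2<\frac{1-\gamma}{64}$ and $s/\sigma\ge1/2$. Summing over $l$ and $u$ in (\ref{split}) gives (\ref{claim}).
\end{proof}

At small scales, the size of an increment is measured by the marginal law.

\begin{prop}\label{small}
Let $J$ have level $m$ and $\tau/\sqrt n\le\eta\le1$. Let $\delta,\delta'\le\eps_m$ satisfy $\omega(\delta),\omega(\delta')\in[\eta/2,\eta]$,
and let $t,t'\in[-\infty,\infty]$ satisfy $|F(t)-F(t')|\le\eta$. Then
$$
\|R_J(\psi_{t,\delta}-\psi_{t',\delta'})\|_p\le C(1+D)^{1/2}\eta^{1/40}.
$$
\end{prop}

\begin{proof}
Let $\varphi=\psi_{t,\delta}-\psi_{t',\delta'}$. Choose strictly increasing sets $J=K_0\subset\dots\subset K_{u_0}=J_{m+1}$ with
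$|K_u\setminus J|=\min(|J_{m+1}\setminus J|,2^u-1)$. Since $|A_m|\le C/\omega_m\le C/\eta$, we have $u_0\le C\log(2/\eta)$.
Fix $u<u_0$, and put $g=(\Pi_{K_u}-\Pi_{K_{u+1}})\varphi(X_0)$ and $B=K_{u+1}\setminus K_u$. Then $\Pi_Bg=0$ and $|B|\le1+|K_u\setminus J_m|$.

We have $|\varphi|\le\ind_I$, where $I$ is a left-open, right-closed interval, possibly unbounded, with $P(X_0\in I)\le2\eta$.
Hence $\bar g\le\Pi_{K_u}\ind_I(X_0)+3\Pi_{K_{u+1}}\ind_I(X_0)$, and the definition of $D$ gives
\begin{equation}\label{v4}
\|S_n(\bar g)/n\|_p\le8\eta+8D/\sqrt n\le C(1+D)\eta.
\end{equation}

Let $Q_u=Q(X^{K_u},\eps_m)$. By Lemma \ref{conc}(c), $Q_u\le C(\omega_m/|B|)^{1/2}$.
When $z$ moves by $d$, the function $z\mapsto\esp\psi_{t,\delta}(z+X^{K_u})$ changes by at most $CQ_u|d|/\delta$.
It also changes by at most $Q_u(1+|d|/\eps_m)$, because $\psi_{t,\delta}$ is a mixture of indicators of half-lines.
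As $\alpha_i\le\eps_m$ outside $K_u$, it follows that
$$
\|\Delta_i\Pi_{K_u}\psi_{t,\delta}(X_0)\|_q\le CQ_u\min(1,\alpha_i/\delta),
$$
and similarly for $\psi_{t',\delta'}$. By (\ref{count}), $|B|^{1/2}H_q(g)\le C\omega_m^{1/2}\eta^{-1}$.
On the other hand, Lemma \ref{infl} and $|B|\le C/\omega_m$ give $|B|^{1/2}H_q(g)\le C\omega_m^{-1/2}\eta^{-3/4}$.
The geometric mean of the two bounds is
$$
|B|^{1/2}H_q(g)\le C\eta^{-7/8}.
$$
Together with (\ref{v4}), Lemma \ref{stein} with $\theta=1/16$ now gives $\|S_n(g)\|_p^2\le Cn(1+D)\eta^{1/16}$. We conclude by summing the norms over $u$.
\end{proof}

\subsection{Chaining}

For $0<\eta\le1$, let $\Gamma(\eta)$ consist of $\pm\infty$ and of one solution of $F(t)=j\eta$ for each integer $1\le j<1/\eta$. It has at most $3/\eta$ points.
Choose $\delta_n$ with $\omega(\delta_n)=\tau/\sqrt n$, and write $\Gamma_n=\Gamma(\tau/\sqrt n)$.

Let $\delta\ge\delta_n$. There are scales $\delta_n=\delta^{(0)}\le\dots\le\delta^{(L)}=\delta$, $L\ge1$, such that
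$\eta_j=\omega(\delta^{(j)})$ satisfies $\eta_j=2^j\eta_0$ for $j<L$, and $\eta_L\le2\eta_{L-1}$.
Starting from $t\in\Gamma_n$, we move successively to a nearest point of $\Gamma(\eta_1),\dots,\Gamma(\eta_L)$, the distance being $|F(t)-F(t')|$.
The last point $\pi t$ belongs to $\Gamma(\omega(\delta))$, and $|F(t)-F(\pi t)|\le2\omega(\delta)$.
At the $j$-th move there are at most $6/\eta_j$ possible links. If $J$ has level $m$ and $\delta\le\eps_m$, Proposition \ref{small} applies to each of them with $\eta=\eta_j$. Therefore
\begin{equation}\label{chain}
\Big\|\max_{t\in\Gamma_n}|R_J(\psi_{t,\delta_n}-\psi_{\pi t,\delta})|\Big\|_p
\le C(1+D)^{1/2}\sum_{j=1}^L\eta_j^{1/40-1/p}\le C(1+D)^{1/2}\omega(\delta)^{1/80}.
\end{equation}
For every $J$ of level $m$, we deduce
\begin{equation}\label{level}
\Big\|\max_{t\in\Gamma_n}|R_J(\psi_{t,\delta_n})|\Big\|_p\le CN_m\omega_m+C(1+D)^{1/2}\omega_m^{1/80}.
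\end{equation}
Indeed, if $\delta_n\ge\eps_m$ this is Proposition \ref{large}. Otherwise we use (\ref{chain}) and Proposition \ref{large}, both with $\delta=\eps_m$.

For $t\in\R$, let $t^-$ be the largest point of $\Gamma_n$ not exceeding $t-\delta_n$, and $t^+$ the smallest one not less than $t$.
Then $\psi_{t^-,\delta_n}\le\ind_{(-\infty,t]}\le\psi_{t^+,\delta_n}$, and the means of the outer functions are within $2\tau/\sqrt n$ of $F(t)$. As $\Pi_J$ preserves order,
\begin{equation}\label{bracket}
U_J(\psi_{t^-,\delta_n})-2\tau\le U_J(\ind_{(-\infty,t]})\le U_J(\psi_{t^+,\delta_n})+2\tau.
\end{equation}
By (\ref{sumN}) and Lemma \ref{conc}(d), the right hand side of (\ref{level}) is summable over $m\in\M$. Thus (\ref{tele}), (\ref{level}) and (\ref{bracket}) give
$$
D\le C+C(1+D)^{1/2}.
$$
As $D$ is finite, $D\le C$. This proves (\ref{max}) for even $p\ge80$, hence for all $p$.

\medskip

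We turn to the invariance principle. Given $\tau$, choose $m_0\ge1$, independent of $n$, such that the sum of the bounds (\ref{level}) over $m\in\M$, $m\ge m_0$, is at most $\tau$.
For a fixed $\delta\le\eps_{m_0}$ and $t\in\Gamma(\omega(\delta))$, let
$$
Z_n(t)=\sum_{m\in\M,\ m<m_0}R_{J_m}(\psi_{t,\delta})=n^{-1/2}S_n\big(\psi_{t,\delta}(X_0)-\Pi_{J_{m_0}}\psi_{t,\delta}(X_0)\big).
$$
Extend $Z_n$ to $[-\infty,\infty]$ so that it is affine in $F(t)$ between neighbouring points of this grid.
By Proposition \ref{small}, the largest increment of $Z_n$ between neighbours has $L^p$ norm at most $Cm_0\omega(\delta)^{1/80}$.
For large $n$ we have $\delta_n\le\delta$, and then $|F(t)-F(\pi t^\pm)|\le4\omega(\delta)$ for every real $t$.
So (\ref{tele}), (\ref{chain}) and (\ref{bracket}) give
$$
\limsup_{n\to\infty}\Big\|\sup_t|Y_n(t)-Z_n(t)|\Big\|_p\le3\tau+Cm_0\omega(\delta)^{1/80},
$$
which is at most $4\tau$ for a suitable $\delta$.

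Any linear combination of the finitely many values defining $Z_n$ is of the form $n^{-1/2}S_n(g)$, where $g$ is centred, does not depend on $n$, and satisfies $\sum_i\|\Delta_ig\|_2<\infty$ by (\ref{count}).
Such a sum converges to a centred, possibly degenerate, normal law.
Indeed, this is true for $g_M=\Pi_{\{|i|>M\}}g$ by the central limit theorem for finitely dependent sequences.
By (\ref{young}) the error in $L^2$ is at most $C\sum_i\|\Delta_i(g-g_M)\|_2$, which tends to $0$ by dominated convergence.

Hence $Z_n$ converges to a centred Gaussian process with continuous paths. We now let $\tau\to0$.
By the approximation theorem \cite[Theorem 2]{DDV09}, $Y_n$ converges in distribution in $D[-\infty,\infty]$, and its limit is the limit in distribution of these Gaussian processes.
The continuous functions form a closed subset of $D[-\infty,\infty]$, so this limit has continuous paths, and it is then centred Gaussian.
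\cqfd

\section{Proofs of Theorems \ref{thm3} and \ref{thm1}}\label{s4}

We return to the process (\ref{lin}) and write $\hat F$ for the characteristic function of $X_0$. We use Esseen's inequality (see \cite[Chapter 1]{Pet95}),
\begin{equation}\label{esseen}
\omega(r)\le Cr\int_0^{1/r}|\hat F(u)|\,\dif u,\qquad r>0,
\end{equation}
where $C$ is an absolute constant. The influence of the $i$-th innovation at the point $t$ is
$$
I_i(t)=P\big(X_0\le t<X_0+a_i(\xi'_{-i}-\xi_{-i})\big).
$$
The next lemma combines Le Cam's idea of a contiguous perturbation with the monotone coupling behind Russo's formula in percolation.

\begin{lem}\label{lecam}
If the filter is nonnegative and $\limsup_nP(|Y_n(t)|>K)\le1/10$, then $\sum_iI_i(t)\le2K$.
\end{lem}

\begin{proof}
Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables of mean $n^{-1/2}$, independent of $(\xi,\xi')$.
Put $\tilde\xi_x=\max(\xi_x,\xi'_x)$ if $1\le x\le n$ and $\beta_x=1$, and $\tilde\xi_x=\xi_x$ otherwise.
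Define $\tilde X_k$ and $\tilde Y_n(t)$ from $\tilde\xi$, keeping the centring $F(t)$.

The law of $\max(\xi_0,\xi_0')$ has a density with values in $[0,2]$ with respect to the law of $\xi_0$.
So the density of $\tilde\xi_x$ is within $n^{-1/2}$ of $1$, and the density of $\tilde\xi$ with respect to $\xi$ has second moment at most $(1+1/n)^n\le e$.
By the Cauchy--Schwarz inequality, $P(|\tilde Y_n(t)|>K)^2\le eP(|Y_n(t)|>K)$. Consequently,
\begin{equation}\label{third}
P\big(Y_n(t)-\tilde Y_n(t)\le2K\big)\ge1/3\qquad\mbox{for large }n.
\end{equation}

Since the filter is nonnegative, $\tilde X_k\ge X_k+a_i(\tilde\xi_{k-i}-\xi_{k-i})\ge X_k$ for every $i$. Thus
$Y_n(t)-\tilde Y_n(t)=n^{-1/2}\sum_{k=1}^n\ind_{\{X_k\le t<\tilde X_k\}}$.
Let $e_{k,i}$ be the indicator of the event $\{X_k\le t<X_k+a_i(\xi'_{k-i}-\xi_{k-i})\}$. For fixed $M$ and $M<k\le n-M$,
$$
\ind_{\{X_k\le t<\tilde X_k\}}\ge\max_{|i|\le M}\beta_{k-i}e_{k,i}\ge\sum_{|i|\le M}\beta_{k-i}e_{k,i}-\sum_{-M\le i<j\le M}\beta_{k-i}\beta_{k-j}.
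$$
The last term, summed over $k$, has bounded expectation.
Given $(\xi,\xi')$, the variable $n^{-1/2}\sum_k\beta_{k-i}e_{k,i}$ has variance at most $n^{-1/2}$ and mean $n^{-1}\sum_ke_{k,i}$, which tends to $I_i(t)$ by the ergodic theorem.
So $Y_n(t)-\tilde Y_n(t)$ is bounded below by a variable which tends in probability to $\sum_{|i|\le M}I_i(t)$. By (\ref{third}), this sum is at most $2K$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm3}.}
Fix $c\in(0,1)$ such that $P(\xi_0\ge c)\ge c$ and $P(\xi_0\le-c)\ge c$.

(a) By Lemma \ref{lecam} there is $K$ such that $\sum_iI_i(t)\le2K$ for all $t$.
Let $t'=t-ca_j^*$ and $E=\{t'<X_0\le t\}$. If $a_i\ge a_j^*$, then
$$
I_i(t)\ge P(E,\ \xi_{-i}\le0,\ \xi'_{-i}\ge c),\qquad I_i(t')\ge P(E,\ \xi_{-i}>0,\ \xi'_{-i}\le-c).
$$
For the second inequality we exchanged $\xi_{-i}$ and $\xi'_{-i}$ in the definition of $I_i(t')$.
Thus $I_i(t)+I_i(t')\ge cP(E)$ for at least $j$ indices, and $jcP(E)\le4K$.
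As $t$ is arbitrary, $j\,\omega(ca_j^*/2)\le4K/c$. Subadditivity of $\omega$ gives (a).

(b) If a variable $Z$ has a nonnegative characteristic function $\phi$, then
$$
P(|Z|<r)\ge\esp(1-|Z|/r)_+=\frac r{2\pi}\int_\R\phi(u)\Big(\frac{\sin(ru/2)}{ru/2}\Big)^2\dif u\ge\frac r4\int_0^{1/r}\phi(u)\,\dif u.
$$
We apply this to $Z=X_0-a_i\xi_{-i}$, for which $\phi\ge\hat F\ge0$, and obtain
$$
I_i(0)\ge P(|Z|<ca_i,\ \xi_{-i}\le-c,\ \xi'_{-i}\ge c)\ge\frac{c^3}4\,a_i\int_0^{1/a_i}\hat F(u)\,\dif u.
$$
By Lemma \ref{lecam},
\begin{equation}\label{fourier}
\sum_ia_i\int_0^{1/a_i}\hat F(u)\,\dif u<\infty,
\end{equation}
and (\ref{esseen}) gives $\sum_i\omega(a_i)<\infty$. The last assertion follows from Theorem \ref{thm2}.
\cqfd

\paragraph{Proof of Theorem \ref{thm1}.}
Assume (\ref{test}) and fix an innovation law. We use a classical reduction from the theory of concentration functions (see Hal\'asz \cite{Hal77}).
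Let $\Theta=|\xi_0-\xi_0'|$. The inequality $x\le e^{-(1-x^2)/2}$, applied to the modulus of each factor of $\hat F$, gives $|\hat F(u)|\le\exp(-\frac12\esp\Psi(u\Theta))$.
Choose $z>0$ such that $2c:=P(z\le\Theta\le2z)>0$, and let $\Theta^*$ have the law of $\Theta$ conditioned on this event. By Jensen's inequality,
$$
|\hat F(u)|\le e^{-c\,\esp\Psi(u\Theta^*)}\le\esp\,e^{-c\Psi(u\Theta^*)}.
$$
Then (\ref{esseen}) and a change of variable give, for every $r>0$,
$$
\omega(2zr)\le Czr\,\esp\left[\frac1{\Theta^*}\int_0^{\Theta^*/(2zr)}e^{-c\Psi(u)}\,\dif u\right]\le Cr\int_0^{1/r}e^{-c\Psi(u)}\,\dif u.
$$
Taking $r=|a_i|$, we see that (\ref{cond}) holds, and Theorem \ref{thm2} applies. This proves the first assertion, and that (iii) implies (i).

Clearly (i) implies (ii). Assume (ii). The characteristic function of $\nu_\kappa$ is
$1-\kappa(1-\cos u)\ge e^{-2\kappa(1-\cos u)}$, so $\hat F\ge e^{-2\kappa\Psi}$.
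By (\ref{fourier}), the series in (\ref{test}) converges for $c=2\kappa$. As $\kappa$ is arbitrarily small, (iii) follows.
\cqfd

\section{Applications}\label{s5}

\paragraph{Filters with few coefficients of each size.}

Suppose that the $j$-th nonempty class $A_m$ has $e^{o(j)}$ elements. By Lemma \ref{conc}(d), condition (\ref{cond}) holds for every innovation law, so the filter is universal.
This covers the coefficients $\exp(-j^\beta)$, $j\ge1$, for any $\beta>0$, and all sequences with $0<|b_{j+1}|\le\rho|b_j|$, $\rho<1$.
They may be placed at arbitrary distinct lags, positive or negative.
For the latter sequences and fair signs as innovations, $\omega(2\sum_{l>j}|b_l|)\ge2^{-j}$, which allows $\omega$ to tend to $0$ as slowly as we wish.
By spreading out the lags, the tails $\sum_{|i|>k}|a_i|$ can be made to decay as slowly as we wish at the same time.
The invariance principle can thus hold with no prescribed rate for either quantity.

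\paragraph{Block filters.}

Let $L_j\to\infty$ be positive integers and let $r_j>0$ satisfy $\sum_{l>j}L_lr_l\le r_j/4$ for all $j\ge1$.
Consider a filter whose nonzero terms are the $r_j$, the value $r_j$ being taken $L_j$ times.

\begin{prop}\label{block}
This filter is universal if and only if
$$
\lim_{j\to\infty}\left(\frac{L_j}{L_1L_2\cdots L_{j-1}}\right)^{1/j}=0.
$$
\end{prop}

\begin{proof}
For innovations in $\{-1,0,1\}$ we have $X_0=\sum_jr_jW_j$, with independent integer variables $|W_j|\le L_j$.
Two outcomes with different $(W_1,\dots,W_j)$ give values of $X_0$ at distance at least $r_j/2$.
Two outcomes with the same $(W_1,\dots,W_j)$ give values at distance at most $r_j/2$. If $q_l$ is the largest atom of $W_l$, it follows that
\begin{equation}\label{atoms}
q_1\cdots q_j\le\omega(r_j)\le3q_1\cdots q_j.
\end{equation}
Under $\nu_\kappa$, the local limit theorem gives $q_l\sim(2\pi\kappa L_l)^{-1/2}$. Hence
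\begin{equation}\label{root}
L_j\,\omega(r_j)=(2\pi\kappa+o(1))^{-j/2}\left(\frac{L_j}{L_1\cdots L_{j-1}}\right)^{1/2}.
\end{equation}
By Theorems \ref{thm1} and \ref{thm3}(b), the filter is universal exactly when these numbers are summable for every $\kappa$. The root test concludes the proof.
\end{proof}

Take $L_j=\lceil\exp(\lambda^j)\rceil$ with $\lambda>1$. The logarithm of $L_j/(L_1\cdots L_{j-1})$ is $\frac{\lambda-2}{\lambda-1}\lambda^j+O(1)$, so the filter is universal if and only if $\lambda<2$.
For $\lambda=2$, (\ref{root}) shows that the invariance principle holds under $\nu_{1/4}$ and fails under $\nu_{1/8}$.

\paragraph{Fast decay and subshifts.}

In the last example, let $\lambda>2$ and take fair signs as innovations. Then $q_l\ge cL_l^{-1/2}$, and (\ref{atoms}) gives $L_j\omega(r_j)\to\infty$.
By Theorem \ref{thm3}(a), the sequence $\sup_t|Y_n(t)|$ is not tight.
We may place the blocks one after the other on the lags $i\ge0$ and choose the $r_j$ as small as we like.
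This gives a causal nonincreasing filter, bounded by any prescribed positive sequence, for which $F$ is continuous and the invariance principle fails.

If $a_i\le4^{-i}$, the function $x\mapsto\sum_ia_ix_i$ is Lipschitz on the full shift $\{-1,1\}^{\mathbb N}$, and the fourth moment inequality of \cite{Dur08} applies.
So an assumption on $F$ beyond continuity is needed to pass from that inequality to the invariance principle, both for subshifts and for linear processes.

\paragraph{Vector valued innovations.}

Let the $f_i$ be linear forms on $\R^d$, and let $\xi_0$ be centred with moments of all orders.
The variables $f_i(\xi_0)$ lie in a finite dimensional space, on which the $L^q$ norms are equivalent, so (\ref{mom}) holds.
It also holds for continuous linear forms of a centred Gaussian vector in a separable Banach space.
In both cases Theorem \ref{thm2} applies under (\ref{cond}), and this condition is automatic when $(\alpha_i)$ is as in the first paragraph of this section.
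For general compactly supported innovations in infinite dimension, which are allowed in \cite{Dur08}, (\ref{mom}) is an additional assumption.

\end{document}
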